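# Coupling versus acceleration in Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased Hamiltonian Monte Carlo requires two coupled chains to meet, and the tuning that is best for one chain has been observed to prevent this. We show that, when momentum is persistent, no choice of Markovian coupling removes the conflict. We construct smooth, strongly log-concave targets on $\mathbb R^d$, with fixed condition number, on which the kinetic Langevin diffusion with accelerated tuning mixes in time of order $\log d$, while every Markovian coupling needs time exponential in $d$. The lower bound also holds for Hamiltonian Monte Carlo with partial refreshment, using exact or leap-frog trajectories. For the diffusion we determine the worst-case price of a Markovian coupling after optimizing over all frictions: it is the square root of the condition number, which is the entire gain from acceleration. For complete refreshment, we show that common momenta can fail to contract once trajectories are long.

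**Keywords**: Acceleration, Coupling, Hamiltonian Monte Carlo, Kinetic Langevin diffusion, Unbiased estimation.

## 1 Introduction

### 1.1 Coupling a well-tuned sampler

Two Markov chains that meet after a random time can be combined into unbiased estimators, which can then be averaged over parallel processors (Glynn and Rhee, 2014; Jacob et al., 2020). Heng and Jacob (2019) brought this construction to Hamiltonian Monte Carlo by giving both chains the same momentum. Their theory covers short trajectories. In their logistic regression and Cox process examples, the parameters that were optimal for standard Hamiltonian Monte Carlo did not reliably give contracting chains, and the sampler was retuned to suit the coupling. They also found that another coupling could shorten meeting times, and they suggested coupling samplers with partial momentum refreshment (Horowitz, 1991). This raises the question of whether a better coupling would allow the best tuning to be kept.

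The same gap appears in the theory. Suppose that the Hessian of the potential has eigenvalues in $[\alpha,\beta]$. With friction of order $\alpha^{1/2}$, the kinetic Langevin diffusion converges at the accelerated rate $\alpha^{1/2}$, in $L^2$ (Cao et al., 2023) and in entropy (Lu, 2026). Oberdörster (2026) obtains acceleration for a Metropolis-adjusted discretization. Contractive couplings use friction of order $\beta^{1/2}$, or trajectories of length of order $\beta^{-1/2}$, and give the rate $\alpha\beta^{-1/2}$ (Cheng et al., 2018; Dalalyan and Riou-Durand, 2020; Chen and Vempala, 2022). For common noise, contraction in a fixed quadratic norm requires high friction (Monmarché, 2023). That result leaves room for reflections and nonlinear distances (Eberle et al., 2019; Bou-Rabee et al., 2020), and for couplings tailored to the target.

The present article rules out all of these at once. At low friction, every Markovian coupling can be forced to keep the chains a distance of order $d^{1/2}$ apart for a time exponential in $d$. This holds even if the chains start in stationarity and the coupling has full knowledge of the target and unlimited computation.

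Kumar and Ramesh (2001) found an exponential gap between mixing and Markovian coupling for a chain on matchings. For kinetic diffusions, the closest results are those of Banerjee and Kendall (2016) and Bou-Rabee et al. (2026). They treat linear drifts, and show that Markovian couplings can miss the asymptotic decay rate of the total variation distance between particular starting points. Our obstruction is nonlinear and concerns typical starting points.

The proof draws on three classical ideas. A weak random force acts as a diffusion in momentum (Kesten and Papanicolaou, 1980). Correctors remove rapidly oscillating drifts (Papanicolaou et al., 1977). Random vectors with different covariances cannot be coupled closely (Gelbrich, 1990).

Section 1.2 fixes notation and Section 1.3 defines the couplings. The target is built in Section 2, the main results are in Sections 3 and 4, and all proofs are in the appendices.

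### 1.2 Notation

A state $z=(q,p)$ of position and momentum is viewed as a $d\times2$ matrix. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For a matrix or multilinear map, $\|\cdot\|$ is the supremum over unit arguments. The projection of $\mathbb R^d$ onto the orthogonal complement of the columns of $z$ is $\Pi_z$. The Laplacian is $\Delta$, and $\preceq$ is the order on symmetric matrices. Probability and expectation are denoted by $\mathrm{pr}$ and $E$.

The construction depends on a real parameter $N$. Statements involving it are meant for $N\ge N_0$, where $N_0$ is universal, and for $d$ sufficiently large given $N$. We write $\tilde O(x)$ for a quantity of norm at most $C(\log N)^Cx$ with $C$ universal. We write $O_N(x)$ for one of norm at most $C_Nx$, where $C_N$ depends only on $N$. Positive constants $c$ and $C$ may change between lines.

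### 1.3 Markovian couplings and unbiased estimation

Let $K$ be a Markov kernel. A process $(X_n,Y_n)_{n\ge0}$, adapted to a filtration $(\mathcal F_n)$, is a *Markovian coupling* of $K$ if
$$
\mathrm{pr}(X_{n+1}\in\cdot\mid\mathcal F_n)=K(X_n,\cdot),\qquad \mathrm{pr}(Y_{n+1}\in\cdot\mid\mathcal F_n)=K(Y_n,\cdot).
$$
Such couplings are also called co-adapted. The class includes all coupled transition kernels, as well as rules that depend on time, on the joint history or on auxiliary variables. For $\delta\ge0$, set
$$
\tau_\delta=\inf\{n\ge0:|X_n-Y_n|\le\delta\}.
$$
The exact meeting time is $\tau_0\ge\tau_\delta$.

The estimators of Jacob et al. (2020) advance one chain by a lag and then run a Markovian coupling until it meets. A lower bound on $\tau_\delta$ therefore bounds their cost. If the chains are initialized independently in stationarity, the pair has the same law after the lag.

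## 2 Hamiltonian dynamics with friction

### 2.1 Kinetic Langevin diffusion

The target is $\pi(dq)\propto\exp\{-U(q)\}dq$, and $\tilde\pi=\pi\otimes\mathcal N(0,I_d)$.

**Assumption 1 (Regularity and convexity of potential).** The potential $U$ is infinitely differentiable, each derivative of order at least two is bounded, and $\alpha I_d\preceq\nabla^2U\preceq\beta I_d$ with $\alpha>0$.

The kinetic Langevin diffusion with friction $\gamma>0$ is
$$
dq_t=p_t\,dt,\qquad dp_t=-\nabla U(q_t)\,dt-\gamma p_t\,dt+(2\gamma)^{1/2}dB_t. \tag{1}
$$
It preserves $\tilde\pi$. We denote its generator by $\mathcal L$ and its semigroup by $\mathcal P_t$. Under Assumption 1 and with $\gamma=\alpha^{1/2}$, Theorem 2.3 of Lu (2026) gives, for every initial law $\nu$,
$$
\mathrm{KL}(\nu\mathcal P_t\mid\tilde\pi)\le\tfrac{13}{11}\exp(-\alpha^{1/2}t/26)\,\mathrm{KL}(\nu\mid\tilde\pi). \tag{2}
$$
An initial relative entropy that is polynomial in $d$ is thus removed in time $O(\alpha^{-1/2}\log d)$. None of our lower bounds uses (2).

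**Example 1.** For $U(q)=|q|^2/2$, the drift in (1) is $zA$, where
$$
A=\begin{pmatrix}0&-1\\1&-\gamma\end{pmatrix},\qquad \Sigma=\begin{pmatrix}1&-\gamma/2\\-\gamma/2&1\end{pmatrix},\qquad A^\top\Sigma+\Sigma A=-\gamma\Sigma. \tag{3}
$$
Under common noise, the difference of two solutions is $(z-z')e^{tA}$. It decays at rate $\gamma/2$ for every $\gamma<2$, so low friction presents no obstacle for this target.

### 2.2 A nearly Gaussian potential

We perturb Example 1 by a small random wave $W$, and take
$$
N^{-11}/2\le\gamma\le N^{-11}. \tag{4}
$$
The scales come from the following heuristic. The extra force has size $N^{-8}$ per coordinate, and it decorrelates along a trajectory in time $N^{-7}$. Two particles at distance $N^{-7}d^{1/2}$ feel different forces, which raises their squared distance at rate $N^{-23}d$. Friction lowers it only at rate $N^{-25}d$. The difficulty is to show that a coupling cannot use the much larger thermal noise to cancel this effect.

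Let $\mathcal Z$ be the set of states with both singular values in $[d^{1/2}/2,\,2d^{1/2}]$. For $z=(q,p)$, write $q(s)=q\cos s+p\sin s$ for the unperturbed trajectory. Define
$$
w(s)=\exp\Big(-\gamma N^{14}\int_0^s\sin^2t\,dt\Big),\qquad J^k_{j,l}(z)=\int_0^{1/10}\sin^js\,\cos^ls\;w(s)\,\nabla^kW\{q(s)\}\,ds .
$$
The symmetric matrix $M=J^2_{1,1}$ plays a central role. Let $D(z,z')$ be the traceless part of $M(z')-M(z)$. Call a pair $(z,z')\in\mathcal Z^2$ *transversal* if
$$
|\Pi_{z'}q|\ge N^{-7}d^{1/2}/4,\qquad|\Pi_{z'}p|\le2|\Pi_{z'}q| .
$$

**Lemma 1.** *There are a universal $c>0$ and a smooth $W:\mathbb R^d\to\mathbb R$ with $\Delta W=-N^{14}W$ such that, for all $\gamma$ satisfying (4):*

*(i) $\|\nabla^kW(x)\|=\tilde O(N^{7k-15}d^{1-k/2})$ for $|x|\le4d^{1/2}$ and $0\le k\le5$;*

*(ii) $\|J^k_{j,l}(z)\|=\tilde O(N^{7k-19-j}d^{1-k/2})$ for $z\in\mathcal Z$ and $0\le j,k,l\le3$;*

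*(iii) $|D(z,z')|^2\ge cN^{-12}d$ for every transversal pair.*

Fix a smooth function $\varphi$ that equals one on $[0,9]$ and zero on $[16,\infty)$, and set
$$
U_N(q)=|q|^2/2+\varphi(|q|^2/d)\,W(q). \tag{5}
$$
By (i), $\|\nabla^2U_N-I_d\|=\tilde O(N^{-1})$, so Assumption 1 holds with constants $1/2$ and $2$. Also $\|\nabla^3U_N\|=O_N(d^{-1/2})$. The Hessian is therefore Lipschitz in Frobenius norm, uniformly in $d$.

### 2.3 Linearizing coordinates

We now move the perturbation from the drift into the noise. With $f=J^1_{1,0}$, $g=J^1_{0,1}$ and $M_1=J^2_{2,0}$, define
$$
\Psi(z)=(\,q+f-M_1g,\;\;p-g+Mg\,).
$$

**Lemma 2.** *For the potential (5), friction (4), $z\in\mathcal Z$ and $\xi\in\mathbb R^d$,*
$$
\Psi(z)=z+\tilde O(N^{-12}d^{1/2}),\qquad \mathcal L\Psi(z)=\Psi(z)A+\tilde O(N^{-17}d^{1/2}), \tag{6}
$$
$$
\nabla_p\Psi(z)\xi=\big(0,\;\xi-M(z)\xi\big)+\tilde O(N^{-7}|\xi|). \tag{7}
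$$
*Moreover, $\|\nabla^k\Psi(z)\|=O_N(d^{(1-k)/2})$ for $k=1,2,3$.*

In these coordinates the drift is essentially that of Example 1, but the noise covariance is approximately $2\gamma(I_d-M)^2$. A Markovian coupling can choose how two noise increments are correlated. It cannot change their covariances, which differ by Lemma 1(iii).

## 3 Coupled Hamiltonian Monte Carlo

### 3.1 Partial momentum refreshment

Given a duration $T>0$, partial refreshment replaces $p$ by
$$
e^{-\gamma T}p+(1-e^{-2\gamma T})^{1/2}\xi,\qquad\xi\sim\mathcal N(0,I_d).
$$
We consider four kernels on phase space:

- **(a)** partial refreshment, followed by the exact Hamiltonian flow for time $T$;
- **(b)** partial refreshment, followed by $L$ leap-frog steps of size $\varepsilon=T/L$, for any $L\ge1$;
- **(c)** the diffusion (1) run for time $T$;
- **(d)** kernel (b) with a Metropolis–Hastings test after the trajectory and momentum reversal upon rejection.

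For (d), the outcome of each test is recorded with the state. Kernels (a), (c) and (d) preserve $\tilde\pi$.

### 3.2 Exponential meeting times

**Theorem 1.** *There is a universal $\gamma_*>0$, and for each $\rho\in(0,1]$ a constant $\theta_\rho\in(0,1]$, with the following property. Let $\beta\ge4\alpha>0$. There are $c=c(\alpha,\beta,\rho)>0$ and, for all sufficiently large $d$, a potential on $\mathbb R^d$ satisfying Assumption 1 such that, whenever*
$$
\rho\,\alpha^{1/2}\le\gamma\le\gamma_*\beta^{1/2},\qquad\gamma T\le\theta_\rho,
$$
*every Markovian coupling of (a), (b) or (c) with initial law at most $C_0\,\tilde\pi\otimes\tilde\pi$ satisfies*
$$
\mathrm{pr}(\tau_\delta\le n)\le(C_0+\gamma Tn)\,e^{-cd} \tag{8}
$$
*for all $n\ge0$ and $\delta\le cd^{1/2}$. For (d), the same bound holds for the event that $\tau_\delta\le n$ and neither chain has rejected by time $\tau_\delta$.*

One potential serves for all these tunings and couplings. When $\beta/\alpha\ge\gamma_*^{-2}$, the range includes the friction $\alpha^{1/2}$ used in (2). The condition on $T$ asks only that the persistence $e^{-\gamma T}$ exceed a constant depending on $\rho$, so the step size need not shrink with $d$.

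The proof first constructs a set of well-separated pairs. It then shows that a pair remains in this set whenever each chain, considered alone, makes a typical move. The joint law of the two moves plays no part.

By (8), unbiased estimators based on exact meetings of (a) or (c), initialized independently in stationarity, have expected cost exponential in $d$. Since (c) may be coupled arbitrarily within a transition, the bound also covers couplings of (1) that anticipate the noise within successive windows of length $\theta_\rho/\gamma$. It limits contraction arguments in any distance as well.

**Corollary 1.** *Let $K$ be (a), (b) or (c) in the setting of Theorem 1. Let $\varrho\ge0$ be continuous, with $\varrho(z,z')\ge1$ whenever $|z-z'|>cd^{1/2}$. Suppose that, for all $z,z'$, some coupling of $K(z,\cdot)$ and $K(z',\cdot)$ gives $\varrho$ an expectation of at most $e^{-\lambda T}\varrho(z,z')$. Then*
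$$
\lambda\le8\gamma e^{-cd}\log\{2(\tilde\pi\otimes\tilde\pi)(\varrho)\}.
$$

A dimension-free contraction rate thus requires a distance whose stationary mean is doubly exponential in $d$.

## 4 The cost of coupling

### 4.1 Optimizing the friction

One can respond to Theorem 1 by retuning the sampler to suit the coupling. We now determine the cost of doing so for (1).

Start two diffusions from $\tilde\pi\otimes\tilde\pi$. Here a *coupling* is any joint law under which, given both initial states, each process is the diffusion from its own initial state. It is Markovian if sampling it at multiples of any $T>0$ gives a Markovian coupling of (c).

Fix $\delta>0$ and define $\tau_\delta$ in continuous time. Let $t_{\rm any}(U)$ be the infimum of the times $t$ for which some friction and some coupling achieve $\mathrm{pr}(\tau_\delta\le t)\ge1/2$. Define $t_{\rm Markov}(U)$ in the same way, using only Markovian couplings.

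**Theorem 2.** *Fix $\beta\ge4\alpha>0$ and $\delta>0$. For all sufficiently large $d$,*
$$
\sup_U t_{\rm any}(U)\asymp\frac{\log d}{\alpha^{1/2}},\qquad\sup_U t_{\rm Markov}(U)\asymp\Big(\frac\beta\alpha\Big)^{1/2}\frac{\log d}{\alpha^{1/2}} .
$$
*The suprema are over potentials satisfying Assumption 1, and $\asymp$ denotes equality up to universal constant factors.*

Common noise at friction $(2\beta)^{1/2}$ attains the second order of magnitude. It is therefore minimax optimal, up to constants, among all Markovian couplings and all frictions.

### 4.2 Complete refreshment

Theorem 1 does not cover complete refreshment. For the common momentum coupling of Heng and Jacob (2019), with exact trajectories of random length, a simpler mechanism gives a weaker obstruction. At each iteration, give both positions $Q_n,Q_n'$ the same fresh momentum. Then follow the exact flow for a common, independent time drawn uniformly from $[T,2T]$. Start from $\pi\otimes\pi$.

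**Theorem 3.** *There are universal $T_0,a,C>0$ such that, for all $\beta\ge2\alpha>0$ and $d\ge1$, some potential satisfying Assumption 1 has*
$$
\mathrm{pr}\{|Q_n-Q_n'|\le s(d/\beta)^{1/2}\}\le Cs^a
$$
*for all $T\ge T_0\beta^{-1/2}$, $n\ge0$ and $s>0$.*

Reaching a fixed distance then takes at least of order $d^{a/2}$ iterations. The threshold has the right order, since common momenta contract for integration times up to $\beta^{-1/2}/2$ (Chen and Vempala, 2022). The proof uses the dependence of the period of oscillation on the energy.

## 5 Discussion

Theorems 1 and 2 show that the conflict between tuning and coupling can be intrinsic, even for smooth and strongly log-concave targets. They also apply to convergence diagnostics built from meeting times (Biswas et al., 2019), which can remain uninformative for an exponential time after the diffusion has mixed.

The results are worst-case statements in high dimension. The constants are far from practical values, and we do not claim that this mechanism explains any particular experiment. Two cases remain open. For kernel (d), we say nothing after the first rejection. For complete or nearly complete refreshment, we do not know whether some other Markovian coupling achieves acceleration.

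## Appendix A. Intermediate results

**Proof of Lemma 1.** Let $v$ be uniform on the sphere of radius $d^{1/2}$. Let $W$ be the centred stationary Gaussian field with
$$
E\{W(x)W(y)\}=N^{-30}d\;E\cos\{N^7d^{-1/2}v^\top(x-y)\}.
$$
Its spectral measure is supported on the sphere of radius $N^7$. Hence it has a smooth version, and $\Delta W=-N^{14}W$. We show that (i)–(iii) hold together with positive probability.

*Variances.* For unit vectors $e_1,\dots,e_k$, the field $\nabla^kW[e_1,\dots,e_k]$ has covariance
$$
N^{14k-30}d^{1-k}\;E\Big\{\cos(v^\top r)\prod_{i=1}^k(v^\top e_i)^2\Big\},\qquad r=N^7d^{-1/2}(x-y). \tag{9}
$$
Any fixed number of coordinates of $v$ converge in law to independent standard Gaussians, with bounded moments of every order. By rotation invariance and equicontinuity, the expectation in (9) converges to its Gaussian counterpart, uniformly over the $e_i$ and over $|r|\le8N^7$. Up to sign, the limit is a derivative of order $2k$ of $\exp(-|r|^2/2)$. For large $d$, the expectation is therefore at most $C\exp(-|r|^2/4)$ in modulus on this range.

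For $z\in\mathcal Z$ and $s,t\in[0,1/10]$, we have $|q(s)|\le2d^{1/2}$ and
$$
\tfrac13|s-t|\le d^{-1/2}|q(s)-q(t)|\le2|s-t|,\qquad e^{-(Ns)^3/3}\le w(s)\le e^{-(Ns)^3/8}. \tag{10}
$$
Young's convolution inequality then gives
$$
\mathrm{var}\,J^k_{j,l}(z)[e_1,\dots,e_k]\le CN^{14k-30}d^{1-k}\,N^{-7}\int_0^{1/10}s^{2j}w(s)^2ds\le CN^{14k-38-2j}d^{1-k}.
$$

*Uniform upper bounds.* Denote the last bound by $\sigma^2$. Index this Gaussian process by $(d^{-1/2}z,e_1,\dots,e_k,N^{11}\gamma)$, which lies in a ball of universal radius in dimension at most $Cd$. The process is $N^C\sigma$-Lipschitz from this index set to $L^2$. This follows from multilinearity, from $|\partial_\gamma w|\le N^{14}$, and from (9) at $r=0$ for orders $k$ and $k+1$.

Its covering numbers at radius $t\le2\sigma$ are thus at most $(CN^C\sigma/t)^{Cd}$. Dudley's inequality (Vershynin, 2018, Theorem 8.1.3) bounds the expected supremum of its modulus by
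$$
\sigma+C\int_0^{2\sigma}\{d\log(CN^C\sigma/t)\}^{1/2}dt\le C\sigma(d\log N)^{1/2}.
$$
The same argument applies to $\nabla^kW$ on $|x|\le4d^{1/2}$, with $\sigma^2=CN^{14k-30}d^{1-k}$. There are finitely many triples $(j,k,l)$, so Markov's inequality shows that (i) and (ii) hold with probability at least $1/2$.

*Lower bound.* Fix $\gamma$ and a transversal pair. Take orthonormal vectors $e_1,\dots,e_{d-4}$ that are orthogonal to the columns of $z$ and $z'$. For $i<j$, put
$$
D_{ij}=e_i^\top De_j=e_i^\top\{M(z')-M(z)\}e_j .
$$
These variables are jointly Gaussian and centred. The law of $v$ is invariant under reflection in each $e_i$, so they are uncorrelated and hence independent.

Set $a(s)=w(s)\sin s\cos s\ge0$ and $\kappa(x,y)=\exp\{-N^{14}|x-y|^2/(2d)\}$. By (9), their common variance is $N^{-2}d^{-1}\{\mathcal I+o(1)\}$, uniformly as $d\to\infty$, where
$$
\mathcal I=\iint a(s)a(t)\big[\kappa\{q(s),q(t)\}-2\kappa\{q(s),q'(t)\}+\kappa\{q'(s),q'(t)\}\big]\,ds\,dt .
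$$
With $\Pi=\Pi_{z'}$, write $\kappa=\kappa_0+\kappa_1$, where
$$
\kappa_0(x,y)=\exp\Big[-\frac{N^{14}}{2d}\big\{|(I_d-\Pi)(x-y)|^2+|\Pi x|^2+|\Pi y|^2\big\}\Big],
$$
$$
\kappa_1(x,y)=\kappa(x,y)\{1-\exp(-N^{14}x^\top\Pi y/d)\}.
$$
The kernel $\kappa_0$ is positive semidefinite, so its contribution to $\mathcal I$ is non-negative. The kernel $\kappa_1$ vanishes if either argument is a point $q'(s)$.

Transversality gives $|\Pi q(s)-\Pi q|\le0.21|\Pi q|$ on $[0,1/10]$. Hence
$$
q(s)^\top\Pi q(t)\ge|\Pi q|^2/2\ge N^{-14}d/32 .
$$
Using (10), and $a\ge c/N$ on $[1/N,2/N]$, we obtain
$$
\mathcal I\ge(1-e^{-1/32})\iint a(s)a(t)e^{-2N^{14}(s-t)^2}ds\,dt\ge cN^{-10}.
$$
Each $D_{ij}$ therefore has variance at least $cN^{-12}/d$. The chi-squared lower tail bound gives $|D|^2\ge\sum_{i<j}D_{ij}^2\ge cN^{-12}d$, except with probability $e^{-cd^2}$.

The set of admissible triples $(z,z',\gamma)$ contains a $d^{-1}$-net with at most $e^{Cd\log d}$ points. The lower bound holds on this net with probability tending to one. When (i) holds, $D$ is $O_N(d^{1/2})$-Lipschitz in $(z,z',\gamma)$ in Frobenius norm. The bound thus extends to all triples, with a smaller universal constant. ∎

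**Proof of Lemma 2.** On $\mathcal Z$ we have $\nabla U_N=q+\nabla W$, so
$$
\mathcal L=\mathcal L_0-(\nabla W+\gamma p)^\top\nabla_p,\qquad\mathcal L_0=p^\top\nabla_q-q^\top\nabla_p+\gamma\Delta_p .
$$
Since $\Delta W=-N^{14}W$, the choice of $w$ gives
$$
\mathcal L_0\big[w(s)\nabla^kW\{q(s)\}\big]=\partial_s\big[w(s)\nabla^kW\{q(s)\}\big].
$$
Differentiation under the integral and integration by parts yield
$$
\nabla_pJ^k_{j,l}=J^{k+1}_{j+1,l},\qquad\mathcal L_0J^k_{j,l}=-\mathbb I(j=0)\nabla^kW(q)-jJ^k_{j-1,l+1}+lJ^k_{j+1,l-1}. \tag{11}
$$
The second identity omits a boundary term at $s=1/10$. By (10) it is $\tilde O(N^{-100}d^{1-k/2})$, and it is absorbed in all errors below. In particular,
$$
\nabla_pf=M_1,\qquad\nabla_pg=M,\qquad\mathcal L_0f=-g,\qquad\mathcal L_0g=f-\nabla W .
$$

Let $H$ be either $M$ or $M_1$. Lemma 1 and (11) give
$$
|f|+|g|=\tilde O(N^{-12}d^{1/2}),\qquad|\nabla W|=\tilde O(N^{-8}d^{1/2}),\qquad\|M_1\|=\tilde O(N^{-7}),
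$$
$$
\|H\|=\tilde O(N^{-6}),\qquad\|\mathcal L_0H\|=\tilde O(N^{-5}),\qquad\|\nabla_pH\|=\tilde O(d^{-1/2}).
$$
Thus $|Hg|=\tilde O(N^{-18}d^{1/2})$ and $\|\nabla_p(Hg)\|=\tilde O(N^{-12})$. This proves (7) and the first part of (6).

The product rule gives
$$
\mathcal L_0(Hg)=(\mathcal L_0H)g+H(f-\nabla W)+2\gamma\sum_{i=1}^d(\partial_{p_i}H)(\partial_{p_i}g).
$$
The last term has norm at most $2\gamma d\,\|\nabla_pH\|\,\|M\|=\tilde O(N^{-17}d^{1/2})$. Also $(\mathcal L-\mathcal L_0)(Hg)=\tilde O(N^{-20}d^{1/2})$ and $\gamma Hp=\tilde O(N^{-17}d^{1/2})$. Up to errors $\tilde O(N^{-17}d^{1/2})$, we therefore have
$$
\mathcal L(Hg)=-H\nabla W,\qquad\mathcal Lf=-g-M_1\nabla W,\qquad\mathcal Lg=f-\nabla W-M\nabla W .
$$
We combine these with $\mathcal Lq=p$ and $\mathcal Lp=-q-\nabla W-\gamma p$. All terms containing $\nabla W$ cancel, leaving
$$
\mathcal L\Psi=(p-g,\;-q-f-\gamma p)+\tilde O(N^{-17}d^{1/2}).
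$$
The leading term differs from $\Psi A$ by $\tilde O(N^{-18}d^{1/2})$, which proves (6). The last assertion follows from Lemma 1(i) and the product rule. ∎

We next define the set of separated pairs. With $\Sigma$ as in (3), put $\Theta(z)=\Psi(z)^\top\Psi(z)/d-I_2$ and
$$
\mathcal T=\{z\in\mathcal Z:-\Sigma/4\preceq\Theta(z)\preceq\Sigma/4\}.
$$
For $z\in\mathcal T$, the singular values of $z$ and $\Psi(z)$ lie in $[0.8d^{1/2},1.2d^{1/2}]$. In particular, the ball of radius $d^{1/2}/4$ around $z$ lies in $\mathcal Z$.

With $\eta=N^{-19/2}$, define a norm on states by
$$
|(a,b)|_*^2=(|a|^2+|b|^2+2\eta\,a^\top b)/d .
$$
Left multiplication by an orthogonal projection of $\mathbb R^d$ is an orthogonal projection for this norm. Set
$$
F(z,z')=\min_{G\in\mathbb R^{2\times2}}|\Psi(z)-\Psi(z')G|_*^2=|\Pi_{\Psi(z')}\Psi(z)|_*^2,
$$
$$
\mathcal S=\{(z,z')\in\mathcal T^2:F(z,z')\ge N^{-14}\}.
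$$
Taking $G=I_2$ and using (6) shows that
$$
|z-z'|\ge N^{-7}d^{1/2}/2\qquad\text{on }\mathcal S. \tag{12}
$$
For $h>0$, call $z_1$ a *$\xi$-successor* of $z$ if
$$
\big|z_1-z-h\big(p,\,-\nabla U_N(q)-\gamma p\big)-(2\gamma h)^{1/2}(0,\xi)\big|\le h^{5/4}d^{1/2}.
$$

**Proposition 1.** *Let $h_0>0$ be sufficiently small given $N$. There is $c=c(N,h_0)>0$ such that the following holds for large $d$, all $\gamma$ in (4), all $h\in[h_0/2,h_0]$ and all $(z,z')\in\mathcal S$. There is a compact $\Xi\subset\mathbb R^d$, of standard Gaussian measure at least $1-e^{-cd}$, such that $(z_1,z_1')\in\mathcal S$ whenever $z_1$ is a $\xi$-successor of $z$, $z_1'$ is a $\xi'$-successor of $z'$, and $\xi,\xi'\in\Xi$.*

**Proof.** Assume $h_0\le N^{-18}$. Primes denote quantities built from $z'$ and $\xi'$. Write $Z=\Psi(z)$, $Z_1=\Psi(z_1)$ and $\Lambda=I_2+hA$. By (6),
$$
\bar Z:=Z+h\mathcal L\Psi(z)=Z\Lambda+\tilde O(hN^{-17}d^{1/2}). \tag{13}
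$$
If $|\xi|\le2d^{1/2}$, then $|z_1-z|\le C(hd)^{1/2}$. Taylor's theorem and Lemma 2 give
$$
Z_1=\bar Z+(2\gamma h)^{1/2}V+\gamma h\,\Gamma+O_N(h^{5/4}d^{1/2}), \tag{14}
$$
where $V=\nabla_p\Psi(z)\xi$ and $\Gamma=\nabla_p^2\Psi(z)[\xi,\xi]-\Delta_p\Psi(z)$. Both are $O_N(d^{1/2})$ for such $\xi$, and both have mean zero under the standard Gaussian law.

*Choice of $\Xi$.* Put $D=D(z,z')$ and $y=\{I_d-M(z)\}\xi$. Consider the following functions of $\xi$:

- $|\xi|^2$ and $y^\top Dy$;
- the entries of $\bar Z^\top V$, $\bar Z'^\top V$, $\bar Z^\top\Gamma$ and $\bar Z'^\top\Gamma$;
- the same functions with $y$, $V$ and $\Gamma$ built at $z'$ instead of $z$.

Let $\Xi$ be the set on which each of them is within $hd$ of its Gaussian mean. Up to an additive constant, each is a linear form with coefficient vector $O_N(d^{1/2})$ or a quadratic form with operator norm $O_N(1)$. The Gaussian tail bound and the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) bound the measure of $\Xi^c$ by $C\exp(-h^2d/C_N)$. From now on $\xi,\xi'\in\Xi$ are arbitrary, and the argument is deterministic.

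*The successors lie in $\mathcal T$.* By (7), $V=(0,\xi)+\tilde O(N^{-6}d^{1/2})$. Using (13), (14) and the definition of $\Xi$,
$$
Z_1^\top Z_1/d=\Lambda^\top(Z^\top Z/d)\Lambda+2\gamma h\,\mathrm{diag}(0,1)+\tilde O(hN^{-17})+O_N(h^{5/4}).
$$
Since $\Lambda^\top\Lambda+2\gamma h\,\mathrm{diag}(0,1)=I_2+O(h^2)$, this gives
$$
\Theta(z_1)=\Lambda^\top\Theta(z)\Lambda+\tilde O(hN^{-17})+O_N(h^{5/4}).
$$
By (3), $\Lambda^\top\Sigma\Lambda=(1-\gamma h)\Sigma+O(h^2)$. The margin $\gamma h\ge hN^{-11}/2$ absorbs the errors when $N$ is large and $h_0$ is small. Thus $z_1\in\mathcal T$, and likewise $z_1'\in\mathcal T$.

*Evolution of $F$.* Write $F=F(z,z')$ and $F_1=F(z_1,z_1')$. The minimizer defining $F_1$ is $G=(Z_1'^\top Z_1')^{-1}Z_1'^\top Z_1$, and $\|G\|\le2$ by the previous step. The cross terms arising from (14) are controlled entrywise on $\Xi$, so the dependence of $G$ on $\xi$ and $\xi'$ is harmless. We obtain
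$$
F_1=|\bar Z-\bar Z'G|_*^2+2\gamma h|V-V'G|_*^2+O_N(h^{5/4}).
$$
Let $(a,b)=\Pi_{Z'}Z$, so that $F=|(a,b)|_*^2$. Applying $\Pi_{Z'}$ and using (13),
$$
|\bar Z-\bar Z'G|_*\ge|(a,b)\Lambda|_*-\tilde O(hN^{-17}).
$$
Now $(a,b)A=(b,-a)-\gamma(0,b)$. In the inner product associated with $|\cdot|_*$, the product of $(a,b)$ and $(b,-a)$ is $\eta(|b|^2-|a|^2)/d$. Hence
$$
\frac{F_1-F}{h}\ge2\eta\,\frac{|b|^2-|a|^2}{d}+2\gamma|V-V'G|_*^2-C\gamma F-\tilde O(N^{-17})F^{1/2}-O_N(h^{1/4}). \tag{15}
$$
If $F\ge2N^{-14}$, then $F_1\ge F-O_N(h)\ge N^{-14}$ for small $h_0$, because $F$ is bounded on $\mathcal T^2$.

Suppose therefore that $N^{-14}\le F<2N^{-14}$. For small $h_0$, the last three terms of (15) are $\tilde O(N^{-24})$. We show that $F_1\ge F$ in each of two cases.

*Case 1: $|b|^2\ge2|a|^2$.* Here $|b|^2-|a|^2\ge(|a|^2+|b|^2)/3$. The first term of (15) is at least $N^{-47/2}/2$ and the second is non-negative, so $F_1\ge F$.

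*Case 2: $|b|^2<2|a|^2$.* Here $|a|\ge N^{-7}d^{1/2}/2$. By (6) and the bounds on singular values, $\Pi_{z'}z=(a,b)+\tilde O(N^{-12}d^{1/2})$. The pair is therefore transversal. Write $M=M(z)$ and $M'=M(z')$. Lemma 1 and the definition of $\Xi$ give
$$
\begin{aligned}
y^\top Dy-y'^\top Dy'&=\mathrm{tr}\big[D\{(I_d-M)^2-(I_d-M')^2\}\big]+O(hd)\\
&=2|D|^2+\tilde O(N^{-18}d)\;\ge\;cN^{-12}d,
\end{aligned} \tag{16}
$$
with $c$ universal.

Let $\lambda=G_{22}$ and $r=d^{-1/2}|y-\lambda y'|$. Since $|y+\lambda y'|\le4d^{1/2}$,
$$
|y^\top Dy-\lambda^2y'^\top Dy'|\le\tilde O(N^{-6})\,rd,\qquad\big||y|^2-\lambda^2|y'|^2\big|\le4rd .
$$
Both $|y|^2$ and $|y'|^2$ equal $d\{1+\tilde O(N^{-6})\}$, so $|1-\lambda^2|\le Cr+\tilde O(N^{-6})$. As $D$ is traceless,
$$
y'^\top Dy'=\mathrm{tr}\{D(M'^2-2M')\}+O(hd)=\tilde O(N^{-12}d).
$$
The left side of (16) is thus at most $\tilde O(N^{-6})\,rd+\tilde O(N^{-18}d)$. It follows that $r\ge cN^{-6}(\log N)^{-C}$.

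By (7), the second column of $V-V'G$ is $y-\lambda y'+\tilde O(N^{-7}d^{1/2})$. The second term of (15) is therefore at least $cN^{-23}(\log N)^{-C}$. The first is at least $-CN^{-47/2}$. Again $F_1\ge F$. ∎

**Lemma 3.** *Consider kernel (a), (b) or (c) for $U_N$, with friction (4), started at $z\in\mathcal T$. Let $m\ge1$, and suppose that $h=mT$ is below a small universal constant. The chain can be constructed together with $\xi\sim\mathcal N(0,I_d)$ so that, with probability at least $1-2e^{-d/2}$, $X_m$ is a $\xi$-successor of $z$ and $\max_{n\le m}|X_n-z|\le C(hd)^{1/2}$.*

**Proof.** For (a) and (b), let $S_n=(1-e^{-2\gamma T})^{1/2}\sum_{i\le n}\xi_i$ be the accumulated refreshment noise, and let $\xi=m^{-1/2}\sum_{i\le m}\xi_i$. For (c), let $S_t=(2\gamma)^{1/2}B_t$ and $\xi=h^{-1/2}B_h$. In each case the final value of $S$ is $\{1+O(h)\}(2\gamma h)^{1/2}\xi$. Lévy's maximal inequality gives $\max|S|\le2(hd)^{1/2}$, except with probability $2\,\mathrm{pr}(|\xi|>2d^{1/2})\le2e^{-d/2}$.

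Consider all intermediate states, including those within flows and between leap-frog substeps. Each equals $z+(0,S)$ plus an accumulated drift. This drift is a sum or integral of $(p,0)$, $(0,-\nabla U_N(q))$ and $(0,-p)$, evaluated at earlier states. The weights are non-negative, and by the end they total $h$, $h$ and $\gamma h+O(h^2)$ respectively.

Since $\nabla U_N$ is 2-Lipschitz, the largest displacement $R$ satisfies $R\le2(hd)^{1/2}+Ch(d^{1/2}+R)$. Hence $R\le C(hd)^{1/2}$. Evaluating the drift at $z$ instead, and discarding the higher-order corrections to the weights and the noise, changes the endpoint by at most $Ch^{3/2}d^{1/2}\le h^{5/4}d^{1/2}$. ∎

## Appendix B. Proofs of Theorems 1–3 and Corollary 1

**Proof of Theorem 1.** We first treat $U_N$ with friction (4). Fix $h_0=h_0(N)$ small enough for Proposition 1 and Lemma 3, and so that the displacement in Lemma 3 is less than $N^{-7}d^{1/2}/8$. For $T\le h_0$, set $m=\lfloor h_0/T\rfloor$. Then $h=mT\in[h_0/2,h_0]$.

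*Initialization.* A standard Gaussian $d\times4$ matrix $(z,z')$ has all singular values in $[0.95d^{1/2},1.05d^{1/2}]$, except with probability $2e^{-c_0d}$ for a universal $c_0>0$ (Vershynin, 2018, Theorem 4.6.1). On this event, (6) gives $z,z'\in\mathcal T$ and $F(z,z')\ge1$. By Lemma 1(i), the density of $\tilde\pi\otimes\tilde\pi$ with respect to the standard Gaussian law is at most $\exp\{\tilde O(N^{-15})d\}$. Hence the initial pair lies outside $\mathcal S$ with probability at most $2C_0e^{-c_0d/2}$.

*Propagation.* Condition on $\mathcal F_{jm}$, and suppose that $(X_{jm},Y_{jm})=(z,z')\in\mathcal S$. Let $\mathcal A$ and $\mathcal A'$ be the compact sets of all $\xi$-successors of $z$ and of $z'$ with $\xi\in\Xi$. Proposition 1 states that $\mathcal A\times\mathcal A'\subset\mathcal S$.

Because the coupling is Markovian, the next $m$ steps of each chain have their usual conditional law. By Lemma 3, except with probability $e^{-cd}+2e^{-d/2}$, the first chain ends in $\mathcal A$ and moves less than $N^{-7}d^{1/2}/8$ throughout. The same holds for the second chain and $\mathcal A'$. When both events occur, the pair is in $\mathcal S$ at time $(j+1)m$. By (12), its distance exceeds $N^{-7}d^{1/2}/4$ in between.

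The first $n$ iterations are covered by at most $1+2nT/h_0\le C_N(1+\gamma Tn)$ such stretches. A union bound gives (8), after decreasing $c$ and taking $d$ large.

*Covering the frictions.* For the potential $q\mapsto U_N(\omega q)$, the change of variables $(q,p)\mapsto(\omega q,p)$ turns parameters $(\gamma,T,\varepsilon)$ into parameters $(\gamma/\omega,\omega T,\omega\varepsilon)$ for $U_N$. The bound just proved therefore applies when
$$
\omega N^{-11}/2\le\gamma\le\omega N^{-11},\qquad\gamma T\le N^{-11}h_0(N)/2 . \tag{17}
$$
The Hessian has eigenvalues in $[\alpha,\beta]$ if $2\alpha\le\omega^2\le\beta/2$.

Use the following pairs $(\omega,N)$:

- $(2^j(2\alpha)^{1/2},N_0)$ for all $j\ge0$ with $\omega^2\le\beta/2$;
- $((2\alpha)^{1/2},2^{j/11}N_0)$ for $1\le j\le\lceil\log_2(1/\rho)\rceil$.

Their intervals in (17) cover $[\rho\alpha^{1/2},\gamma_*\beta^{1/2}]$ with $\gamma_*=N_0^{-11}/3$. Let $\theta_\rho$ be the minimum of $N^{-11}h_0(N)/2$ over these values of $N$. It depends only on $\rho$.

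Split the coordinates into nearly equal groups, one for each pair, and let $U$ be the sum of the corresponding potentials. Under (a)–(c), the restriction of a Markovian coupling to one group is a Markovian coupling for that group, with respect to the same filtration. Its initial law satisfies the same bound with the same $C_0$. Selecting a group for which (17) holds proves (8).

*Kernel (d).* A single adjusted chain can be constructed to agree with an unadjusted chain until its first rejection. In a stretch of $m$ iterations, call its path bad if the selected group violates the displacement bound before any rejection, or if there is no rejection and the group ends outside its set $\mathcal A$ or $\mathcal A'$. This event is no more likely than the corresponding failure for (b). The same union bound applies up to the first rejection of either chain. ∎

**Proof of Corollary 1.** Optimal couplings for a continuous non-negative cost can be selected measurably (Villani, 2009, Corollary 5.22). Iterating them from $\tilde\pi\otimes\tilde\pi$ gives a Markovian coupling with
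$$
E\varrho(X_n,Y_n)\le e^{-\lambda Tn}(\tilde\pi\otimes\tilde\pi)(\varrho).
$$
Take $n=\lfloor e^{cd}/(4\gamma T)\rfloor\ge e^{cd}/(8\gamma T)$. By (8), the left side is at least $1/2$, both for this $n$ and at time zero. Taking logarithms gives the claim. ∎

**Proof of Theorem 2.** By rescaling we may take $\alpha=1$. This changes distances by fixed factors, which only affects how large $d$ must be. The Poincaré inequality gives $E|X_0-Y_0|^2\le4d$.

*A lower bound for all couplings.* Suppose that $U$ is the sum of a standard Gaussian potential on $\lceil d/2\rceil$ coordinates and another potential on the rest. Let $\lambda$ be a root of $\lambda^2-\gamma\lambda+1=0$ with smallest real part $r$. Considering $\gamma\le2$ and $\gamma>2$ separately gives
$$
|\lambda|\le1,\qquad\gamma|\lambda|^2\le2r,\qquad0<r\le\min(\gamma/2,\,2/\gamma)\le1 .
$$
On the Gaussian coordinates, $\zeta=q+\lambda p$ satisfies $d\zeta=-\lambda\zeta\,dt+\lambda(2\gamma)^{1/2}dB$. Let $v$ be the complex unit vector along $\zeta_0-\zeta_0'$. Then
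$$
v^*(\zeta_t-\zeta_t')=e^{-\lambda t}\big(|\zeta_0-\zeta_0'|+\mathcal M_t-\mathcal M_t'\big).
$$
Given the initial pair, each of $\mathcal M$ and $\mathcal M'$ is a martingale in its own filtration, with second moment at most $2e^{2rt}$.

Set $t_1=(\log d)/(4r)$. By Doob's inequality, both martingales stay below $d^{1/2}/8$ in modulus on $[0,t_1]$, except with probability $Cd^{-1/2}$. By Chebyshev's inequality, $|\zeta_0-\zeta_0'|\ge d^{1/2}/2$ except with probability $C/d$. On these events,
$$
2^{1/2}|X_t-Y_t|\ge|\zeta_t-\zeta_t'|\ge d^{1/4}/4\qquad(t\le t_1).
$$
Thus, uniformly over frictions and couplings,
$$
\mathrm{pr}\{\tau_\delta\le(\log d)/(4r)\}\to0 . \tag{18}
$$
In particular, $t_{\rm any}(U)\ge(\log d)/4$.

*The Markovian lower bound.* On the remaining coordinates, use the potential of Theorem 1 with $\rho=\beta^{-1/2}$. If $\gamma\le\beta^{-1/2}$ or $\gamma\ge\gamma_*\beta^{1/2}$, then $1/r\ge\gamma_*\beta^{1/2}/2$, and (18) gives the required bound.

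For intermediate frictions, apply (8) to kernel (c) with threshold $2\delta$, and let $T\to0$. Continuity of paths gives
$$
\mathrm{pr}(\tau_\delta\le t)\le\{1+\gamma_*\beta^{1/2}(t+1)\}e^{-c\lfloor d/2\rfloor},
$$
which tends to zero for $t=O(\log d)$. Hence $t_{\rm Markov}(U)\ge\gamma_*\beta^{1/2}(\log d)/8$.

*The Markovian upper bound.* We use the common noise calculation of Cheng et al. (2018) and Dalalyan and Riou-Durand (2020). Take $\gamma=(2\beta)^{1/2}$, $x=q-q'$ and $y=x+2(p-p')/\gamma$. Write $\nabla U(q)-\nabla U(q')=Hx$ with $I_d\preceq H\preceq\beta I_d$. Since $2y^\top Hx\ge|x|^2+|y|^2-\beta|x-y|^2$,
$$
\frac12\frac d{dt}(|x|^2+|y|^2)=-\frac\gamma2|x-y|^2-\frac2\gamma y^\top Hx\le-\frac1\gamma(|x|^2+|y|^2).
$$
Therefore $t_{\rm Markov}(U)\le C\beta^{1/2}\log d$ for large $d$, uniformly in $U$.

*The unrestricted upper bound.* Take $\gamma=1$. Given $z$ and $z'$, let $y$ be the cubic path with $(y,\dot y)(0)=z'-z$ and $(y,\dot y)(1)=0$. Adding $(y,\dot y)$ to the diffusion from $z$ gives a process that starts at $z'$ and has the same value at time one. It solves (1) with the extra momentum drift
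$$
\ddot y+\dot y+\nabla U(q+y)-\nabla U(q),
$$
whose norm is at most $C\beta|z-z'|$. Girsanov's theorem gives
$$
\mathrm{KL}\{\mathcal P_1(z,\cdot)\mid\mathcal P_1(z',\cdot)\}\le C\beta^2|z-z'|^2 .
$$
By convexity and invariance, $E\,\mathrm{KL}\{\mathcal P_1(X_0,\cdot)\mid\tilde\pi\}\le C\beta^2d$.

Take $t=1+27\log d$. By (2) and Pinsker's inequality, the expected total variation distance between $\mathcal P_t(X_0,\cdot)$ and $\mathcal P_t(Y_0,\cdot)$ tends to zero, uniformly in $U$. Couple these endpoints maximally, and fill in each path from its conditional law. This shows that $t_{\rm any}(U)\le1+27\log d$. ∎

**Proof of Theorem 3.** By rescaling, take $\beta=2$. Let $U(q)=\sum_iu(q_i)$, where $u$ is smooth and even, $u(0)=0$ and $1\le u''\le2$. Take $u''=1$ near zero and $u''=2$ outside a compact set.

The angular frequency $\Omega(\mathcal E)$ of the one-dimensional orbit with energy $\mathcal E>0$ is smooth. Since $u'(x)/x<2$ and $u'(x)/x\to2$ at infinity, $\Omega$ is less than $2^{1/2}$ and tends to $2^{1/2}$. Hence $\Omega'\ne0$ at arbitrarily large energies.

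Consider one coordinate and one iteration, with $T\ge1$. Let the positions be $x,x'$, and put $e=|u(x)-u(x')|$, which is almost surely positive. The trajectories $z(t)=(q(t),p(t))$ and $z'(t)$ have energies differing by $e$. A subscript one denotes values after the iteration.

*Losses are small.* Each of $q$, $q-q'$ and $q+q'$ solves an equation $\ddot y=-H(t)y$ with $1\le H\le2$. The polar angle of $(y,\dot y)$ therefore turns monotonically at a speed in $[1,2]$. At the random final time, each of the ratios $|y|/|(y,\dot y)|$ and $|\dot y|/|(y,\dot y)|$ is below $s$ with probability at most $Cs$.

Applying this to $q$ shows that a fixed fraction of the energy is kinetic on average. Thus, for a universal $\theta<1$,
$$
Eu(x_1)\le\theta u(x)+1 . \tag{19}
$$
Next let $m=|z-z'|\,|z+z'|$ at the final time. Since $|q^2-q'^2|/2\le|u(q)-u(q')|\le|q^2-q'^2|$, the Cauchy–Schwarz inequality gives $m\ge e$. The bounds for $q\pm q'$ give $e_1\ge\ell m$, where $\ell\le1$ and $\mathrm{pr}(\ell\le s)\le Cs^{1/2}$. For $0<b\le1/4$, it follows that
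$$
E\ell^{-b}\le1+Cb,\qquad Ee_1^{-b}\le(1+Cb)e^{-b}. \tag{20}
$$

*Gains are large.* Put $R=2/(1-\theta)$. Choose a compact interval $I\subset(R+1,\infty)$ of positive length on which $|\Omega'|\ge c$. Suppose that $u(x)\le R$ and $e\le|I|/3$. Both energies then lie in $I$ with probability at least $2p_0$, for a constant $p_0>0$.

On that event, let $\phi,\phi'$ be the angle variables of the two orbits. The map $z\mapsto\exp(i\phi)$ is odd and Lipschitz on the corresponding annulus, so $m\ge c|\sin(\phi-\phi')|$. The difference $\phi-\phi'$ is affine in time, with slope at least $ce$ in modulus. Hence $m\ge c\min(1,Te)$ with conditional probability at least $1/2$.

We split the expectation on this event, which has probability at least $p_0$, and use $\ell^{-b}\ge1$. This gives
$$
Ee_1^{-b}\le(1+Cb-p_0+CT^{-b})e^{-b}+C\qquad\text{if }u(x)\le R . \tag{21}
$$
For $e>|I|/3$, the same bound follows from (20) by enlarging the last constant.

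*Conclusion.* Let $\mathcal V=e^{-b/2}\{A_0+u(x)\}^{1/2}$ with $A_0=2/p_0$. By (19), the ratio $E\{A_0+u(x_1)\}/\{A_0+u(x)\}$ is at most $1-(A_0+R)^{-1}$ if $u(x)>R$, and at most $1+p_0/2$ otherwise.

Choose $b$ small and then $T$ large. The Cauchy–Schwarz inequality, (20) and (21) give $E\mathcal V_1\le\lambda\mathcal V+C$ with $\lambda<1$. The initial mean of $\mathcal V$ is finite, so $\sup_nEe_n^{-b/2}\le C$.

Since $e_n\le|x_n-x_n'|(|x_n|+|x_n'|)$ and both chains are stationary, another application of Cauchy–Schwarz gives $\sup_nE|x_n-x_n'|^{-a}\le C$ with $a=b/4$. Jensen's inequality over the coordinates yields
$$
\sup_nE\big(d^{-1/2}|Q_n-Q_n'|\big)^{-a}\le C .
$$
Markov's inequality completes the proof. ∎
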